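\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Density Estimation in Near--Linear Time with the Optimal Tradeoff\\
Between Histogram Size and Approximation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given draws from an arbitrary distribution $p$ on $[0,1)$, we want a histogram $h$ with few pieces such that $\dtv(h,p)\le C\cdot\opt_k(p)+\eps$. Here $\opt_k(p)$ is the total variation distance from $p$ to the nearest $k$-piece histogram. We determine how the best factor $C$ depends on the size of $h$. If $h$ may have $rk$ pieces, where $r\ge1$, then as $k\to\infty$ the best factor tends to
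\[
c(r)=2+\bigl(\sqrt r-\sqrt{r-1}\bigr)^2 .
\]
Our algorithm makes $O(k/\eps^2)$ draws, runs in time $\tilde O(r^2k/\eps^2)$, outputs $rk+O(\log(2rk))$ pieces, and has expected error at most $c(r)\cdot\opt_k(p)+\eps$. It attains any larger factor with high probability. The matching lower bound holds regardless of sample size and running time. We also show that the factor $2$ itself requires $\Theta(k/\sqrt\eps)$ pieces, and that this size is attainable with $O(k/\eps^2)$ draws in near-linear time.
\end{abstract}

\section{Introduction}

A basic task in statistics is to \emph{turn a sample from an unknown distribution into a short and accurate description of that distribution.} Histograms are the standard description of this kind, and the length of a histogram is its number of bins. An ideal procedure would use as few draws as possible, run in time nearly linear in their number, and use no more bins than its accuracy requires. The first two goals are by now well understood. This paper is about the third.

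\begin{quote}
\emph{If a learner may use $m$ bins, how close can it come to the accuracy of the best histogram with $k$ bins? Can it do so efficiently?}
\end{quote}

We fix some terminology before giving the answer. A function on $[0,1)$ is \emph{$k$-flat} if it is constant on each part of a partition into at most $k$ intervals. Let $\cC_k$ be the set of $k$-flat probability densities, and let $\opt_k(p)=\inf_{q\in\cC_k}\dtv(p,q)$. An \emph{agnostic learner with factor $C$} receives independent draws from an arbitrary distribution $p$ and outputs $h$ with $\dtv(h,p)\le C\cdot\opt_k(p)+\eps$.

Chan, Diakonikolas, Servedio and Sun \cite{CDSS14} gave such a learner with $\tilde O(k/\eps^2)$ draws and time, $O(k\log^2(1/\eps))$ pieces, and a large constant factor. They also showed that no learner has factor below $2$. Later algorithms \cite{ADLS17,HJOR22} bring the factor arbitrarily close to $2$ by using more pieces and more draws. These results do not say whether the extra pieces are needed, or which factor a given number of pieces allows. We show that the answer is governed by the function
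\[
c(r)=2+\bigl(\sqrt r-\sqrt{r-1}\bigr)^2,\qquad r\ge1 .
\]

\begin{theorem}[Main]\label{thm:main}
Let $k\ge1$ be an integer, let $r\ge1$ be real, and let $\eps,\gamma,\delta\in(0,1/2]$. A randomized algorithm, given these parameters and $O((k+\log(1/\delta))/\eps^2)$ draws from an arbitrary distribution $p$ on $[0,1)$, runs in time $\tilde O((r^2k+\log(1/\delta))/\eps^2)$ and outputs a piecewise constant probability density $h$. It always has at most
\[
rk+O\bigl(\gamma^{-2}\log(1/\delta)\log(2rk)\bigr)
\]
pieces, and it satisfies
\begin{itemize}
\item[(i)] $\E[\dtv(h,p)]\le c(r)\cdot\opt_k(p)+\eps$;
\item[(ii)] $\dtv(h,p)\le(c(r)+\gamma)\cdot\opt_k(p)+\eps$ with probability at least $1-\delta$.
\end{itemize}
All hidden constants are absolute.
\end{theorem}

For (i) one may take $\gamma=\delta=1/2$. Up to $O(\log k)$ additional pieces, we then get the following factors.
\begin{center}
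\begin{tabular}{c|cccc}
pieces & $k$ & $9k/8$ & $4k/3$ & $2k$\\ \hline
factor & $3$ & $5/2$ & $7/3$ & $5-2\sqrt2\approx2.172$
\end{tabular}
\end{center}
For large $r$ we have $c(r)=2+1/(4r)+O(1/r^2)$. The sample size does not depend on $r$ or $\gamma$. It is optimal, since for $k\ge2$ one needs $\Omega(k/\eps^2)$ draws even when $p\in\cC_k$ (see \cite{CDSS14}). The additional pieces can be dispensed with once $\eps rk$ exceeds a large constant times $\gamma^{-2}\log(1/\delta)\log(2rk)$. In that range the choice $r=1$ gives a proper learner, that is, one with $h\in\cC_k$.

Our second result shows that $c(r)$ cannot be lowered for any $r$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $r\ge1$ and $\gamma,\delta\in(0,1)$ there are $\eps>0$ and $k_0$ such that the following holds for all $k\ge k_0$. For every $n$, and every randomized algorithm that makes $n$ draws and outputs a function $h$ with at most $rk$ constant pieces, there is a density $p$ with
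\[
\Pr\bigl[\dtv(h,p)\le(c(r)-\gamma)\cdot\opt_k(p)+\eps\bigr]\le\delta .
\]
\end{theorem}

Since $\delta$ is arbitrary, this also rules out a factor below $c(r)$ in expectation. Since $c$ is continuous, $o(k)$ additional pieces do not help. The case $r=1$ shows that the best factor for proper learning of $k$-histograms tends to $3$. Our claims of optimality are asymptotic in $k$; we do not determine the best factor for a fixed small $k$.

As $c(r)>2$ for all $r$, the factor $2$ needs a number of pieces that grows as $\eps\to0$. We find the rate of growth, which is polynomial in $1/\eps$.

\begin{theorem}[The cost of factor $2$]\label{thm:two}
\
\begin{itemize}
\item[(i)] From $n=O((k+\log(1/\delta))/\eps^2)$ draws one can compute, in time $O(n\log n)$, an $O(k/\sqrt\eps)$-flat density $h$ such that $\dtv(h,p)\le2\,\opt_k(p)+\eps$ with probability at least $1-\delta$.
\item[(ii)] Let $\eps\le1/529$ and let $k$ be sufficiently large in terms of $\eps$. No algorithm with a finite sample size and at most $\lfloor1/(23\sqrt\eps)\rfloor\cdot k$ pieces meets this error bound for every $p$, even with probability $1/100$.
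\end{itemize}
\end{theorem}

\noindent{\bf Applications.}
Suppose that every member of a class $\mathcal D$ is within $\eps$ of $\cC_k$. Bounds of this kind for several shape-restricted classes and their mixtures appear in \cite{CDSS13}. Then $\opt_k(p)$ exceeds the distance from $p$ to $\mathcal D$ by at most $\eps$. Theorem~\ref{thm:main} therefore gives a near-linear time learner for $\mathcal D$ with factor $c(r)$ and about $rk$ bins.

\medskip
\noindent{\bf Related work.}
The closest work is that of Acharya, Diakonikolas, Li and Schmidt \cite{ADLS17}. For $r$ above a constant, their merging algorithm for histograms has factor $2+O(1/r)$ with $rk$ pieces and $O(rk/\eps^2)$ draws. For piecewise polynomials they obtain factor $3+\gamma$, which Hao, Jain, Orlitsky and Ravindrakumar \cite{HJOR22} improved to $2+\gamma$. We know of no earlier lower bound above $2$ for histograms of restricted size.

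For general classes, the minimum distance estimate is proper and has factor $3$ \cite{Yat85,DL01}. Bousquet, Kane and Moran \cite{BKM19} showed that for finite classes the optimal factor is $3$ for proper learners and $2$ for improper ones; see also \cite{BBEKM21}. Mahalanabis and \v{S}tefankovi\v{c} \cite{MS08} observed that a random choice between two candidates lowers the factor to $2$ in expectation. Aamand, Aliakbarpour, Chen and Silwal \cite{AACS26} found the optimal value $3-2/n$ for $n$ candidates, and repaired the proof of the proper lower bound. For histograms, $c(r)$ describes the whole passage from $3$ to $2$.

Several of our tools are borrowed. We first replace $p$ by a density that is about as close as $p$ to every candidate, an idea from \cite{BKM19} that is also used in \cite{HJOR22}. We build that density with the taut string of Davies and Kovac \cite{DK01,DK04}. We optimize by the Frank--Wolfe method \cite{FW56,Jag13}, and we turn marginals into paths by the coupling used for metrical task systems \cite{BB00}. Our rounding is in the style of \cite{BF81,GKPS06}, with repeated halving as in necklace splitting \cite{AG21}. The lower bound hides a candidate behind random spikes, as in \cite{BKM19,AACS26}, and uses a birthday argument as in \cite{CDSS14}. The main new ingredients are a sharp analysis of quantile trimming (Lemmas~\ref{lem:trim} and~\ref{lem:value}) and a family of histograms on which trimming is optimal.

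\section{Preliminaries}\label{sec:prelim}

The target $p$ is any Borel probability measure on $[0,1)$, possibly with atoms. We identify a density $f$ with its measure and write $f(A)=\int_Af$. Step functions are right-continuous, and $x_+=\max(x,0)$. We have $\dtv(p,q)=\sup_A|p(A)-q(A)|$, and for densities
\[
\dtv(f,q)=\tfrac12\|f-q\|_1=\int(q-f)_+=1-\int\min(f,q).
\]
In the lower bounds $h$ need not be normalized, and $\dtv(h,p)$ then means $\frac12\|h-p\|_1$. Running times count arithmetic operations on real numbers and tosses of coins with a given bias.

Throughout, we put
\[
\eta=\eps/C_0,\qquad\lambda=\eta/k,\qquad n=\lceil C_1(k+\log(1/\delta))/\eta^2\rceil ,
\]
where $C_0$ and $C_1$ are large absolute constants. In particular $\eta\le1/100$. Constants hidden in $O(\eta)$ do not depend on $C_0$. We also put
\[
\sigma=\sqrt{1-1/r},\qquad\rho=\frac2{1+\sigma}=c(r)-1\in(1,2].
\]

\noindent{\bf The VC inequality.}
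Let $\hat p$ be the empirical distribution of $n$ draws from $p$. Let $\cA_\ell$ be the family of unions of at most $\ell$ intervals, where single points count as intervals. Write $\|\nu\|_{\cA_\ell}=\sup_{A\in\cA_\ell}|\nu(A)|$. The VC inequality \cite[p.~31]{DL01} gives $\E\|\hat p-p\|_{\cA_\ell}=O(\sqrt{\ell/n})$. We need a version that covers all $\ell$ at once.

\begin{lemma}\label{lem:Z}
Let $Z=\sup_{\ell\ge0}(\|\hat p-p\|_{\cA_\ell}-\ell\lambda)$. Then $Z\ge0$, $\E Z\le\eta$ and $\Pr[Z>2\eta]\le\delta/2$.
\end{lemma}
\begin{proof}
Taking $\ell=0$ shows $Z\ge0$. Let $Y_j=\|\hat p-p\|_{\cA_{2^jk}}$, so that $Z\le Y_0+\sum_{j\ge1}(Y_j-2^{j-1}\eta)_+$. For large $C_1$ we have $\E Y_j\le2^{j-2}\eta$ for all $j\ge0$. Changing one draw changes $Y_j$ and $Z$ by at most $1/n$, so $\mathrm{Var}\,Y_j\le1/n$ by the Efron--Stein inequality. Apply $(x-a)_+\le x^2/(4a)$ with $x=Y_j-\E Y_j$ and $a=2^{j-2}\eta$. This gives $\E Z\le\eta/4+\sum_{j\ge1}1/(2^jn\eta)\le\eta$. Finally, McDiarmid's inequality gives $\Pr[Z>2\eta]\le e^{-2n\eta^2}\le\delta/2$.
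\end{proof}

\noindent{\bf The taut string.}
We use the following standard description of the shortest curve through a tube.

\begin{fact}[\cite{DK01,DK04}]\label{fact:string}
Let $\bar G$ be continuous on $[0,1]$ and linear on each of $N$ given intervals that partition it. Given $\lambda>0$, one can compute in time $O(N)$ a continuous $F$, linear on the same intervals, with the following properties. It agrees with $\bar G$ at $0$ and $1$, and $|F-\bar G|\le\lambda$ everywhere. Its slope increases only at points where $F=\bar G+\lambda$, and decreases only at points where $F=\bar G-\lambda$.
\end{fact}

\section{The algorithm and its analysis}

The proof of Theorem~\ref{thm:main} has two parts. Section~\ref{sec:core} shows how to compress an explicitly given histogram $f$ to about $rk$ pieces. Section~\ref{sec:proxy} obtains a suitable $f$ from the sample. Section~\ref{sec:two} then uses the same construction to prove Theorem~\ref{thm:two}(i).

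The following notion links the two parts. For $\Delta\ge0$, call $f$ \emph{$(L,\Delta)$-rough} if, for every $j$, every step function $u$ with $j$ jumps satisfies
\[
\|f-u\|_1\ge(L-j)\Delta/4 .
\]
Passing from $p$ to $f$ will cost a term proportional to $k\Delta$, for some $\Delta$ such that $f$ is $(L,\Delta)$-rough. Compression does better on rough inputs, and recovers this cost in full.

\subsection{The main algorithm}\label{sec:core}

\begin{theorem}\label{thm:core}
Let $L=\lceil1100rk\rceil$ and let $B\ge1$ be an integer. Let $f$ be an $(L,\Delta)$-rough density, given as a step function with $N\le4L$ pieces. Algorithm {\tt Trim-and-Round} runs in time $\tilde O(r^2k/\eta^2)$ and outputs a density $h$ with at most $rk+O(B\log(2rk))$ pieces. For each $q\in\cC_k$, put
\[
e_q=\rho\cdot\dtv(f,q)-4k\Delta+2\eta .
\]
Then $\E[\dtv(h,q)]\le e_q+O(\eta)$. Moreover, for each $t>0$, with probability at least $1-e^{-Bt^2/32}$ we have $\dtv(h,q)\le(1+t)e_q+O(\eta)$.
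\end{theorem}

We first set up notation. Call the $N$ pieces of $f$ \emph{cells}. Let $K=\lceil\log_2(2N)/\eta\rceil$, and group the cells into $\lceil N/K\rceil$ \emph{blocks} of at most $K$ consecutive cells. The \emph{levels} of a block are $0$ and the values of $f$ on that block. A \emph{path} is a function $u$ that is constant on each cell, with value one of the levels of the cell's block. Let $J(u)$ be the number of jumps of $u$ that are interior to blocks.

For a function $u\ge0$, let $\one_u(x,t)$ be the indicator of $t<u(x)$ on $[0,1)\times[0,\infty)$. The symbols $\iint$, $\ip\cdot\cdot$ and $\|\cdot\|_2$ refer to Lebesgue measure on this strip. Thus $\ip{\one_u}{\one_v}=\int\min(u,v)$. We write $\phi=\one_f$.

A \emph{rectangle} is a set $I\times[v,v')$, where $I$ is a cell and $v<v'$ are consecutive levels of its block. Let $\cH$ be the space of functions that are constant on each rectangle and zero elsewhere. Its members are tables of at most $NK$ numbers. The \emph{profile} of a random path $u$ is $\E\one_u\in\cH$. Let $\cZ$ be the convex set of profiles of random paths with
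\[
\E\textstyle\int u\le1\qquad\text{and}\qquad\E J(u)\le k .
\]

Let $\clip(y)$ be the point of $[0,1]$ nearest to $y$. For a \emph{window} $[\tau,\tau+w]\subseteq[0,1]$ define
\[
R_{\tau,w}(y)=\clip\bigl((y-\tau)/w\bigr).
\]
For $z\in\cZ$, let $\tau(z)$ be the least $\tau\ge0$ with $\iint R_{\tau,1/r}(z)\le1$, and let $T_z=R_{\tau(z),1/r}(z)$. Since $R_{1-1/r,1/r}(y)\le y$ on $[0,1]$, we have $\tau(z)\le1-1/r$. By continuity,
\begin{equation}\label{eq:slackness}
\tau(z)=0\qquad\text{or}\qquad\textstyle\iint T_z=1 .
\end{equation}

\subsubsection{Intuition for the algorithm}

We do not know which $q\in\cC_k$ is closest to $p$. So we look for a random $h$ whose expected distance to \emph{each} $q$ is at most about $\rho\cdot\dtv(f,q)$. This is a zero-sum game against an opponent who picks $q$.

Suppose that the opponent announces a random $q$. One reply is an independent copy of $q$. This has $k$ pieces, but may double the distance. Another is the pointwise median of $q$. This does not increase the expected $L_1$ distance, but may have very many pieces. We interpolate between the two: at each $x$ we sample from a window containing a $1/r$ fraction of the quantiles of $q(x)$. In terms of profiles, this replaces $z$ by $R_{\tau,1/r}(z)$. It multiplies the expected number of jumps by at most $r$, and we will see that it multiplies the distance by at most $\rho$. The position $\tau$ of the window is chosen to control the total mass.

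The algorithm finds an opponent's strategy $z$ that is nearly a best response to its own trimmed version $T_z$. Then $T_z$ does well against every $q$. A path with profile $T_z$ has the right mass and size only on average, so a final rounding step makes both bounds hold with certainty.

\subsubsection{The algorithm}

\begin{framed}
\noindent{\bf Algorithm {\tt Trim-and-Round}}

\smallskip
\noindent{\bf Input:} a histogram $f$ and parameters $k,r,\eta,B$.

\noindent{\bf Output:} a density with at most $m=\lceil rk+8B\log_2(2N)\rceil$ pieces.
\begin{enumerate}
\item Set $z=0$ and $\theta=\eta/(2r)$.
\item Repeat:
\begin{enumerate}
\item Find $z'\in\cZ$ that maximizes $\ip{\rho\phi-T_z}{z'}$ to within $\eta$ (Lemma~\ref{lem:oracle}).
\item Let $\Gamma=\ip{\rho\phi-T_z}{z'-z}$. If $\Gamma\le\eta$, go to Step 3. Otherwise set $z\leftarrow z+\theta(z'-z)$.
\end{enumerate}
\item Construct the law of a random path $u$ with profile $T_z$ and $\E J(u)\le rk$ (Lemma~\ref{lem:trim}).
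\item Round this law to a single step function $\tilde u$ (Lemma~\ref{lem:round}). Let $h=\tilde u+1-\int\tilde u$.
\item If $h$ has $P>m$ pieces, form $\lfloor P/2\rfloor$ disjoint pairs of adjacent pieces. On each of the $P-m$ pairs of least mass, replace $h$ by its average. Output $h$.
\end{enumerate}
\end{framed}

\subsubsection{Analysis of the algorithm and proof of Theorem~\ref{thm:core}}

We begin by checking that $\cZ$ represents every $k$-flat density.

\begin{lemma}\label{lem:embed}
For each $q\in\cC_k$ there is $z_q\in\cZ$ with $\ip\psi{z_q}=\ip\psi{\one_q}$ for all $\psi\in\cH$.
\end{lemma}
\begin{proof}
Let $U,U'$ be independent and uniform in $[0,1)$. Define a path $u$ as follows. On the cell $[x,x')$ let $y=q(x+U(x'-x))$. If $y$ is at least the top level of the block, use the top level. Otherwise $v\le y<v'$ for consecutive levels $v,v'$. Use $v'$ if $v+U'(v'-v)<y$, and $v$ if not.

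The values $y$ change at most $k-1$ times from cell to cell, and within a block they are all rounded by the same rule. Hence $J(u)\le k-1$. On each rectangle, the profile $z_q$ of $u$ equals the average of $\one_q$ over that rectangle. This gives the stated identity, and also $\E\int u=\iint z_q\le1$.
\end{proof}

The next lemma bounds the effect of trimming on the number of jumps.

\begin{lemma}\label{lem:trim}
Let $z\in\cZ$ and let $[\tau,\tau+w]$ be a window. There is a random path $u$ with profile $R_{\tau,w}(z)$ and $\E J(u)\le k/w$. Its restriction to each block is supported on $O(K^2)$ functions. These functions and their probabilities can be listed in total time $O(NK^2)$.
\end{lemma}
\begin{proof}
Fix a block and write $R=R_{\tau,w}$. For a distribution $\pi$ on the levels, let $\pi^R$ be the distribution on the levels with tail function $t\mapsto R(\pi((t,\infty)))$. We claim that
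\begin{equation}\label{eq:lip}
\dtv(\pi^R,\nu^R)\le\dtv(\pi,\nu)/w .
\end{equation}
One can pass from $\pi$ to $\nu$ by moves between pairs of levels whose masses sum to $\dtv(\pi,\nu)$. By the triangle inequality and symmetry, it suffices to treat one move, of mass $\beta$ from $v$ to $v'>v$.

The tail functions of $\nu^R$ and $\pi^R$ then agree outside $[v,v')$. For $t\in[v,v')$ their difference is
\[
\tfrac1w\,\bigl|[y,y+\beta]\cap[\tau,\tau+w]\bigr|,\qquad y=\pi((t,\infty)).
\]
This is unimodal in $y$, and $y$ is monotone in $t$. So the difference of the tails rises from $0$ to at most $\beta/w$ and then falls back to $0$. The absolute values of its jumps sum to at most $2\beta/w$, and this sum is $\|\pi^R-\nu^R\|_1$. This proves \eqref{eq:lip}.

Let $\pi_i$ be the distribution of levels on cell $i$ that is determined by $z$. Since $z\in\cZ$, the sum of $\dtv(\pi_i,\pi_{i+1})$ over adjacent cells in a common block is at most $k$. In each block, build a unit flow from left to right that puts mass $\pi_i^R(v)$ on a node $(i,v)$. It sends $\min(\pi^R_i(v),\pi^R_{i+1}(v))$ directly from $(i,v)$ to $(i+1,v)$. The remaining mass, which is $\dtv(\pi_i^R,\pi_{i+1}^R)$, passes through one extra node between the two layers.

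The network has $O(K^2)$ edges. Repeatedly removing a route with its bottleneck weight decomposes the flow into $O(K^2)$ routes, each found in time linear in the length of the block. Let $u$ follow a random route in each block. It has the required profile and changes level only at extra nodes, so $\E J(u)\le k/w$ by \eqref{eq:lip}.
\end{proof}

We now come to the inequality that produces the constant $\rho$.

\begin{lemma}\label{lem:value}
For every $z\in\cZ$ we have $\ip{\rho\phi-T_z}{z}\le\rho-1-4k\Delta$.
\end{lemma}
\begin{proof}
Write $T=T_z$, $\tau=\tau(z)$ and $w=1/r=1-\sigma^2$. Choose $a\in[0,1]$ with $\tau=a\sigma^2$, taking $a=0$ if $\tau=0$. Put $b=1-a$ and $\kappa=\sigma/(1+\sigma)\le1/2$. Then
\begin{equation}\label{eq:kappa}
2-\rho=2\kappa\qquad\text{and}\qquad(\rho-1)\sigma^2=w\kappa^2 .
\end{equation}
Define, pointwise on the strip,
\[
S=(\rho-1)(az+b\phi)+a(\phi-T)-z(\rho\phi-T).
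\]
We have $\iint z\le1$ and $\iint\phi=1$, and $a\iint(\phi-T)=0$ by \eqref{eq:slackness}. Hence
\begin{equation}\label{eq:S}
\ip{\rho\phi-T}{z}\le\rho-1-\textstyle\iint S .
\end{equation}

We claim that
\begin{equation}\label{eq:squares}
S\ge w\,(T-a\kappa)_+^2\ \text{ where }\phi=0,\qquad
S\ge w\,(1-b\kappa-T)_+^2\ \text{ where }\phi=1 .
\end{equation}
Where $\phi=0$ we have $S=(\rho-1)az+T(z-a)$. If $z$ lies below the window, then $T=0$ and $S\ge0$. If $z$ lies in the window, then $z=a\sigma^2+wT$, and \eqref{eq:kappa} gives
\[
S=wT^2-(2-\rho)awT+(\rho-1)a^2\sigma^2=w(T-a\kappa)^2 .
\]
Above the window, $T=1$ and $S$ increases with $z$. This proves the first bound. Where $\phi=1$, expanding shows that
\[
S=(\rho-1)b(1-z)+(1-T)\bigl((1-z)-b\bigr),\qquad1-T=R_{b\sigma^2,w}(1-z).
\]
So the second bound is the first with $(a,z,T)$ replaced by $(b,1-z,1-T)$.

It remains to show that $\iint S\ge4k\Delta$. Consider the more sharply trimmed profile
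\[
T'=\clip\bigl(4(T-a\kappa-1/8)\bigr)=R_{\tau',w/4}(z),\qquad\tau'=\tau+w(a\kappa+1/8).
\]
Its window lies inside $[\tau,\tau+w]$. If $T'>0$ then $T-a\kappa>1/8$. If $T'<1$ then $T<a\kappa+3/8$, so $1-b\kappa-T>5/8-\kappa\ge1/8$. Thus \eqref{eq:squares} gives $S\ge|T'-\phi|/(64r)$ everywhere.

By Lemma~\ref{lem:trim}, $T'$ is the profile of a random path $u'$ with $\E J(u')\le4rk$. This path has at most $N/K\le\eta N\le L/25$ further jumps between blocks. Since $\phi$ takes only the values $0$ and $1$, and $f$ is rough,
\[
\iint|T'-\phi|=\E\|u'-f\|_1\ge\Bigl(L-\frac L{25}-4rk\Bigr)\frac\Delta4\ge256\,rk\Delta .
\]
Hence $\iint S\ge4k\Delta$, and \eqref{eq:S} finishes the proof.
\end{proof}

The next two lemmas bound the cost of Step 2.

\begin{lemma}\label{lem:oracle}
Step 2(a) can be carried out in time $\tilde O(NK)$.
\end{lemma}
\begin{proof}
The map $\tau\mapsto\iint R_{\tau,1/r}(z)$ is monotone and piecewise linear with $O(NK)$ breakpoints, so $T_z$ can be found by sorting.

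We handle the two constraints that define $\cZ$ by Lagrange multipliers. Consider a convex set of laws of random paths that contains the zero path. Let $A\le2$ and $W\ge0$ be linear functionals on it that vanish at the zero path. Suppose that for each $\mu\in[0,3]$ we can find $x_\mu$ maximizing $A-\mu W$ to within $\xi\le1/2$. We claim that $O(\log(1/\xi))$ such calls maximize $A$ subject to $W\le1$, to within $2\xi$.

If $W(x_0)\le1$, return $x_0$. Otherwise, note that $W(x_3)\le1$ by comparison with the zero path. Bisection finds $\mu<\mu'\le\mu+\xi$ with $W(x_\mu)>1\ge W(x_{\mu'})$. For any feasible $y$, both $x=x_\mu$ and $x=x_{\mu'}$ satisfy $A(x)-\mu W(x)\ge A(y)-\mu-2\xi$. The mixture of the two that has $W=1$ therefore has $A\ge A(y)-2\xi$. This proves the claim.

Now let $A_0(u)=\ip{\rho\phi-T_z}{\one_u}\le2$. The objective $A_0(u)-\mu_1\int u-\mu_2J(u)/k$ is a sum of one term per cell, minus a fixed charge per jump inside a block. These terms can be tabulated by prefix sums in time $O(NK)$. Dynamic programming over pairs (cell, level) maximizes the objective exactly in the same time, because the best predecessor of a state has either the same level or the best score on the previous cell.

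Apply the claim first with $A=\E[A_0(u)-\mu_1\int u]$, $W=\E J(u)/k$ and $\xi=\eta/4$. Then apply it with $A=\E A_0(u)$, $W=\E\int u$ and $\xi=\eta/2$. The result is a mixture of at most four paths, and we return its profile.
\end{proof}

\begin{lemma}\label{lem:fw}
Step 2 stops after $O((r/\eta)\log(1/\eta))$ iterations. At that point $1-\ip{T_z}{\one_q}\le e_q$ for every $q\in\cC_k$.
\end{lemma}
\begin{proof}
Let $\Psi(z)$ be the maximum of $\ip Tz-\|T\|_2^2/(2r)$ over $T\in\cH$ with $0\le T\le1$ and $\iint T\le1$. For $z\in\cZ$ the maximizer is $T_z$. Indeed, $T_z$ maximizes $T\cdot(z-\tau(z))-T^2/(2r)$ pointwise over $[0,1]$, and it satisfies \eqref{eq:slackness}. By strong concavity, the value at any other feasible $T$ is smaller by at least $\|T-T_z\|_2^2/(2r)$. It follows that, for $d\in\cH$,
\begin{equation}\label{eq:smooth}
0\le\Psi(z+d)-\Psi(z)-\ip{T_z}d\le\tfrac r2\|d\|_2^2 .
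\end{equation}

Let $\Phi(z)=\rho\ip\phi z-\Psi(z)$, and let $\Phi^*$ be its maximum on $\cZ$. Then $\Phi(0)=0$ and $\Phi^*\le2$. Consider an iteration with $\Gamma>\eta$. The left inequality in \eqref{eq:smooth} gives $\Phi^*-\Phi(z)\le\Gamma+\eta$. Since $\|z'-z\|_2^2\le\iint|z'-z|\le2$, the right inequality shows that the update increases $\Phi$ by at least
\[
\theta\Gamma-r\theta^2\ \ge\ \frac{\theta\Gamma}2\ \ge\ \frac\theta6\bigl(\Phi^*-\Phi(z)+\eta\bigr).
\]
So the quantity $\Phi^*-\Phi(z)+\eta\in[\eta,3]$ is multiplied by at most $1-\theta/6$. This bounds the number of iterations.

When the loop stops, Lemma~\ref{lem:embed}, the stopping rule and Lemma~\ref{lem:value} give
\[
\ip{\rho\phi-T_z}{\one_q}=\ip{\rho\phi-T_z}{z_q}\le\ip{\rho\phi-T_z}z+2\eta\le\rho-1-4k\Delta+2\eta .
\]
Substituting $\ip\phi{\one_q}=1-\dtv(f,q)$ completes the proof.
\end{proof}

For $q\in\cC_k$ write $\loss_q(u)=\int(q-u)_+$, a convex function of $u$. By Lemmas~\ref{lem:trim} and~\ref{lem:fw}, the random path of Step 3 satisfies
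\begin{equation}\label{eq:u}
\E\textstyle\int u\le1,\qquad\E J(u)\le rk,\qquad\E\,\loss_q(u)=1-\ip{T_z}{\one_q}\le e_q .
\end{equation}
We now remove the first two expectations and make the loss concentrate.

\begin{lemma}\label{lem:round}
In time $\tilde O(NK^2)$ one can sample a step function $\tilde u\ge0$ that always has $\int\tilde u\le1$ and at most $rk+8B\log_2(2N)+4\eta N$ pieces. For each $q\in\cC_k$ and $t>0$,
\[
\E\,\loss_q(\tilde u)\le e_q\qquad\text{and}\qquad\Pr[\loss_q(\tilde u)>(1+t)e_q]\le e^{-Bt^2/32}.
\]
\end{lemma}
\begin{proof}
Let $\bar u=\E u$. Call the functions listed for a block in Lemma~\ref{lem:trim} its \emph{tracks}. To a track $v$ and a cell $I$ of its block we attach three statistics:
\begin{itemize}
\item the \emph{mass} $\int_Iv$;
\item the \emph{jump count}, which is $1$ if the left end of $I$ is interior to the block and $v$ jumps there, and $0$ otherwise;
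\item the \emph{spread} $\int_I|v-\bar u|$.
\end{itemize}
For a union $Q$ of cells let $D_Q=\E\int_Q|u-\bar u|$, and let $D=D_{[0,1)}$.

Cut the blocks further into \emph{segments} as follows. For each $j=1,\dots,B-1$, isolate the first cell at which the running sum of the $D_I$ reaches $jD/B$. There are at most $N/K+2B$ segments, and each segment $Q$ is a single cell or has $D_Q\le D/B$. We round the segments independently.

\smallskip
\emph{Rounding one segment.} We maintain a partition of the segment into \emph{runs} of consecutive cells, each carrying a probability vector on the tracks. Initially there is one run, with the probabilities from Lemma~\ref{lem:trim}. A run is \emph{fractional} if its vector is not a point mass. We keep the weighted total of each statistic over the segment fixed.

A round starts with at most three fractional runs. Split each of them that has more than one cell into two nearly equal halves, both inheriting its vector. Then, while four or more runs are fractional, do the following. Choose four of them, and in each choose two tracks of positive weight. Shifting weight within these four pairs gives four degrees of freedom, so some nonzero shift preserves all three totals. Move along this shift or its negative until a weight reaches zero, choosing the sign with the probabilities that make the expected change zero.

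After $\lceil\log_2N\rceil$ rounds every fractional run is a single cell. On each run, let $\tilde u$ be the weighted average of the tracks. Each move zeroes a weight, so a round has $O(K^2)$ moves. There are at most $N$ segments. With prefix sums of the statistics, the total time is $\tilde O(NK^2)$.

\smallskip
\emph{Mass and size.} Mass is preserved, so $\int\tilde u=\E\int u\le1$. A jump of $\tilde u$ strictly inside a run is a jump of the only track used on that run. The jump count is preserved, so there are at most $rk$ such jumps. Each segment ends with at most $1+3\lceil\log_2N\rceil\le4\log_2(2N)$ runs. The number of pieces is therefore at most $rk+4(N/K+2B)\log_2(2N)$, which gives the stated bound.

\smallskip
\emph{Loss.} The weight vector at each cell is a martingale. By convexity and \eqref{eq:u}, $\E\,\loss_q(\tilde u)\le\E\,\loss_q(u)\le e_q$.

The segments contribute independently to $\loss_q(\tilde u)$, and a one-cell segment contributes a constant. Spread is preserved, so on any other segment $Q$ we have $\int_Q|\tilde u-\bar u|\le D_Q$. The contribution of $Q$ thus lies in a fixed interval of length $2D_Q$. The squares of these lengths sum to at most $4D^2/B$. Also $\|u-q\|_1=2\,\loss_q(u)+\int u-1$, so
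\[
D\le2\,\E\|u-q\|_1\le4e_q .
\]
If $D=0$ the loss is constant. Otherwise Hoeffding's inequality bounds the probability of exceeding the mean by $te_q$ by $\exp(-Bt^2e_q^2/(2D^2))\le e^{-Bt^2/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
After Step 4, $h$ is a density with $h\ge\tilde u$. Hence $\dtv(h,q)=\loss_q(h)\le\loss_q(\tilde u)$. In Step 5, if $P>m$ then $P-m\le4\eta N=O(\eta P)$. This is at most $\lfloor P/2\rfloor$ when $C_0$ is large. The flattened pairs have total mass at most $(P-m)/\lfloor P/2\rfloor=O(\eta)$, so Step 5 moves $h$ by $O(\eta)$. Both error bounds now follow from Lemma~\ref{lem:round}.

Step 2 takes time $\tilde O(NKr/\eta)=\tilde O(r^2k/\eta^2)$. The other steps take time $\tilde O(NK^2)=\tilde O(rk/\eta^2)$.
\end{proof}

If $B\log_2(2N)\le\eta rk$, we may run Step 5 with $m=\lfloor rk\rfloor$. We still have $P-m=O(\eta P)$, so the same proof applies. This justifies the remark after Theorem~\ref{thm:main} about dispensing with the additional pieces.

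\subsection{A reduction to the case of an explicit histogram}\label{sec:proxy}

We now build the input $f$ from the sample. Recall $Z$ from Lemma~\ref{lem:Z}.

\begin{proposition}\label{prop:proxy}
Given the sample and an integer $L\ge1$, one can compute in time $O(n\log n)$ a $4L$-flat density $f$ and a number $\Delta\ge0$ with the following properties. Put $E=Z+10\eta+2k\Delta$.
\begin{itemize}
\item[(a)] $f$ is $(L,\Delta)$-rough.
\item[(b)] For every $k$-flat function $u$, one can add finitely many points to $A=\{f>u\}$ to get a set $A'$ with $f(A)\le p(A')+E$.
\item[(c)] $\dtv(f,q)\le\dtv(p,q)+E$ for every $q\in\cC_k$.
\end{itemize}
\end{proposition}
\begin{proof}
Call $0$, $1$ and the sample points \emph{knots}. Let $g$ be the density that spreads the empirical mass of each knot uniformly up to the next knot, and let $G$ be its distribution function. The \emph{deviation} of an interval is the largest vertical distance between $G$ and its chord over that interval.

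A \emph{scan} with threshold $\Lambda$ starts at $x=0$ and finds the first knot $y>x$ for which $[x,y]$ has deviation above $\Lambda$. It records $[x,y]$, the knot $y^-$ preceding $y$, and a \emph{witness} knot where the deviation is attained. It then restarts from $y$, and it ends when no such knot exists. The points $y^-$ and $y$ of all records cut $[0,1]$ into intervals of deviation at most $\Lambda$. A scan takes time $O(n)$. Indeed, each knot passed confines the slope of an acceptable chord from $x$ to an interval, and we need only maintain the intersection of these intervals.

Let $\Lambda$ be the first of $4\lambda,8\lambda,16\lambda,\dots$ whose scan makes fewer than $L$ records. Deviations are at most $1$, so $O(\log n)$ scans suffice. Mark $0$, $1$, and the points $y^-,y$ of this scan. If $\Lambda=4\lambda$, set $\Delta=0$. Otherwise set $\Delta=\Lambda$, and also mark the endpoints and witnesses of the first $L$ records of the scan with threshold $\Lambda/2$. These records are contiguous and start at $0$, so the marks define at most $4L$ intervals.

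Let $\bar G$ interpolate $G$ linearly between the marks. On each of the intervals of deviation at most $\Lambda$ found above, both $G$ and $\bar G$ are within $\Lambda$ of the chord. Hence $|\bar G-G|\le2\Lambda$. Let $F$ be given by Fact~\ref{fact:string}, and let $f$ be its right derivative. Then:
\begin{itemize}
\item $|F-G|\le\lambda+2\Lambda$ everywhere, $|F-G|\le\lambda$ at marks, and $F=G$ at $0$ and $1$;
\item $F-G=\lambda$ where $f$ jumps up, and $F-G=-\lambda$ where $f$ jumps down.
\end{itemize}
In particular $\int f=1$. On a maximal interval $I$ where $f$ takes its minimum value, these relations give $f(I)\ge g(I)\ge0$. So $f$ is a density.

(a) Assume $\Delta=\Lambda\ge8\lambda$, as otherwise there is nothing to prove. Let $[x,y]$ be one of the $L$ marked records, with witness $t$. At $t$, the function $F$ differs from its own chord by at least $\Lambda/2-2\lambda\ge\Delta/4$. Put $\alpha=(t-x)/(y-x)$. For every constant $v$,
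\[
\frac\Delta4\le\Bigl|(1-\alpha)\int_x^t(f-v)-\alpha\int_t^y(f-v)\Bigr|\le\int_x^y|f-v| .
\]
A step function with $j$ jumps is constant on the interiors of at least $L-j$ of these records. This proves (a).

(b) Let $A$ consist of $\ell$ maximal intervals. Then $f(A)-g(A)$ is the sum of $F-G$ over their right endpoints, minus the sum over their left endpoints. Consider an endpoint that is not $0$, $1$ or a jump of $u$. If it is a left endpoint then $f$ jumps up there, and if it is a right endpoint then $f$ jumps down. Either way it contributes $-\lambda$. The points $0$ and $1$ contribute nothing, and each of the at most $k-1$ jumps of $u$ contributes at most $\lambda+2\Lambda$. Since $\Lambda\le4\lambda+\Delta$,
\[
f(A)-g(A)\le-2\ell\lambda+2\lambda+(k-1)(2\lambda+2\Lambda)\le-2\ell\lambda+10\eta+2k\Delta .
\]
Form $A'$ by adding, for each interval of $A$, the last knot at or before its left endpoint. Then $A'\in\cA_{2\ell}$ and
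\[
g(A)\le\hat p(A')\le p(A')+Z+2\ell\lambda .
\]
Adding the two bounds proves (b).

(c) Take $u=q$ in (b). Then $\dtv(f,q)=f(A)-q(A)\le p(A')-q(A')+E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $f$ by Proposition~\ref{prop:proxy} with $L=\lceil1100rk\rceil$. Run {\tt Trim-and-Round} on it with $B=\lceil128\gamma^{-2}\ln(2/\delta)\rceil$. The bounds on draws, time and pieces are immediate.

Fix $q\in\cC_k$ with $\dtv(p,q)\le\opt_k(p)+\eta$. Since $\rho\le2$, the term $-4k\Delta$ in $e_q$ absorbs the term $2\rho k\Delta$ that comes from Proposition~\ref{prop:proxy}(c). Thus
\[
e_q\le\rho\cdot\dtv(p,q)+2Z+22\eta .
\]
Now use $\dtv(h,p)\le\dtv(h,q)+\dtv(q,p)$ and apply Theorem~\ref{thm:core} conditionally on the sample. As $\E Z\le\eta$, we get $\E[\dtv(h,p)]\le(1+\rho)\,\opt_k(p)+O(\eta)$.

For (ii) take $t=\gamma/2$, so that $e^{-Bt^2/32}\le\delta/2$. Together with $\Pr[Z>2\eta]\le\delta/2$, this gives $\dtv(h,p)\le(1+\rho+\gamma)\,\opt_k(p)+O(\eta)$ with probability at least $1-\delta$. For large $C_0$, both $O(\eta)$ terms are at most $\eps$.
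\end{proof}

\subsection{Reaching the factor 2}\label{sec:two}

Theorem~\ref{thm:main} with $r$ of order $1/\eps$ gives factor $2$ with $O(k/\eps)$ pieces. To do better, we use the fact that the triangle inequality through $q$ has quadratic slack.

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
Output the density $f$ of Proposition~\ref{prop:proxy} with $L=k+\lceil16k/\sqrt\eta\rceil$. Fix $q\in\cC_k$, and write $o=\dtv(p,q)$ and $d=\dtv(f,q)$. Let $p_0$ be the minimum of the measures $p$ and $q$. It has a density and total mass $1-o$.

Let $\alpha=\min(1,f/q)$, with $\alpha=1$ where $q=0$. Then $\int(1-\alpha)q=d$. The measure $\alpha p_0$ lies below both $f$ and $p$, so
\[
\dtv(f,p)\le1-\int\alpha p_0=o+\int(1-\alpha)p_0=o+\int_0^1p_0(\{f\le tq\})\,dt .
\]
Apply Proposition~\ref{prop:proxy}(b) with $u=tq$. Since $p_0$ has no atoms,
\[
p_0(\{f\le tq\})\le1-p(A')\le f(\{f\le tq\})+E .
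\]
By Jensen's inequality,
\[
\int_0^1f(\{f\le tq\})\,dt=\int(1-\alpha)f=\int\alpha(1-\alpha)q\le d-d^2 .
\]
With $d\le o+E$, these bounds give
\[
\dtv(f,p)\le2o+2E-d^2=2o+2Z+20\eta+4k\Delta-d^2 .
\]
Roughness gives $2d\ge(L-k)\Delta/4$, and hence $4k\Delta\le2d\sqrt\eta\le d^2+\eta$. Taking the infimum over $q$, we get $\dtv(f,p)\le2\,\opt_k(p)+2Z+21\eta$. Lemma~\ref{lem:Z} completes the proof.
\end{proof}

\section{Lower bounds on agnostic learning with few pieces}

Here we prove Theorem~\ref{thm:lower} and Theorem~\ref{thm:two}(ii). The hard targets all look like one square wave $f$. A hidden $k$-flat density $q$ follows this wave on a random part of the domain, and $p$ agrees with $q$ except on thin spikes. The learner cannot tell where $q$ follows the wave, so it cannot concentrate its pieces there.

\begin{proposition}\label{prop:lower}
Fix $r\ge1$ and $y,\zeta\in(0,1)$, and fix $\beta$ such that $1/(2\beta)$ is an integer at least $2$. The following holds for all sufficiently large $k$. For every $n$, and every algorithm that makes $n$ draws and outputs a function $h$ with at most $rk$ constant pieces, there is a density $p$ such that
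\[
\opt_k(p)\le\frac\beta2(1-y)+\zeta
\]
and, with probability at least $1-\zeta$,
\[
\dtv(h,p)\ge\frac\beta2\Bigl[(1-y)+(1-4\beta)(1-ry^2)\Bigr]-\zeta .
\]
\end{proposition}
\begin{proof}
Take $\xi>0$ small in terms of $r$ and $\zeta$, and an integer $B\ge4/(\zeta\xi^2)$. Let $N$ be the largest multiple of $4B$ with $(y+\xi)N+2B\le k$. For large $k$ we have $k/N\le y+2\xi$. Finally, let $M$ be a multiple of $N$ that is large in terms of all the other parameters, including $n$.

\smallskip
\emph{The construction.} Divide $[0,1)$ into $N$ equal cells. Let $\chi$ alternate between $+1$ and $-1$ on the cells, and let $f=1+\beta\chi$. We draw $p$ in two steps.
\begin{enumerate}
\item Divide $[0,1)$ into $B$ equal groups of consecutive cells, and define $s:[0,1)\to\{\pm1\}$ independently on each group. With probability $y$ the group is \emph{faithful}, and $s=\chi$ on it. Otherwise $s$ is a uniformly random sign on the first half of the group and the opposite sign on the second half. Let $q=1+\beta s$.
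\item Divide $[0,1)$ into $M$ equal \emph{tiny intervals}, and each of these into $1/(2\beta)$ equal slots. Let $R$ consist of one independent, uniformly random slot from each tiny interval. Let $p=q+(\chi-s)/2$ on $R$, and $p=q$ elsewhere.
\end{enumerate}
Both $q$ and $p$ are densities, and $p$ has the same mass as $f$ on each tiny interval. Given $s$, the pointwise mean of $p$ over $R$ is $f$.

Let $Y$ be the fraction of faithful groups. On every other group, $s\ne\chi$ on exactly half of the cells. Hence
\begin{equation}\label{eq:pq}
\|p-q\|_1=\|f-q\|_1=\beta(1-Y),
\end{equation}
and $q$ has at most $YN+2B$ pieces.

\smallskip
\emph{The error of a small histogram.} Let $h$ have at most $rk$ pieces. Truncate it to $[1-\beta,1+\beta]$ and write the result as $\bar h=1+\beta v$, where $|v|\le1$. Consider a tiny interval on which $h$ is constant. If $s=\chi$ there, then $p=q=f$. If not, the average of $|h-p|$ over it is at least
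\[
(1-2\beta)|h-q|+2\beta(1-|h-q|)=(1-4\beta)|h-q|+|f-q| .
\]
In both cases the average is at least $(1-4\beta)|\bar h-q|+|f-q|$, an expression that never exceeds $4\beta$. There are at most $rk$ tiny intervals on which $h$ is not constant. Since $|\bar h-q|=\beta(1-vs)$, we obtain, for every $R$,
\begin{equation}\label{eq:hp}
\|h-p\|_1\ge\beta\Bigl[(1-4\beta)\Bigl(1-\int vs\Bigr)+(1-Y)-\frac{4rk}M\Bigr].
\end{equation}

\smallskip
\emph{The sample hides $s$.} The tiny intervals that contain the $n$ draws have the same law under $p$ as under $f$, whatever $s$ and $R$ are. They are distinct except with probability at most $n^2/M$. Given $s$ and distinct tiny intervals, averaging over $R$ makes the positions inside them independent and uniform. So the joint law of $(s,h)$ is within total variation distance $n^2/M$ of the law in which the draws come from $f$. Under that law $h$ is independent of $s$.

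Work under the latter law and condition on $h$. The integral of $\chi$ over any interval is at most $1/N$ in absolute value, and $\E s=y\chi$. Therefore
\[
\E\int vs=y\int v\chi\le\frac{yrk}N\le ry(y+2\xi).
\]
Both $\int vs$ and $Y$ are sums of $B$ independent terms of absolute value at most $1/B$. Apply Chebyshev's inequality and return to the true law. With probability at least $1-2/(B\xi^2)-n^2/M\ge1-\zeta$,
\begin{equation}\label{eq:good}
|Y-y|\le\xi\qquad\text{and}\qquad\int vs\le ry(y+2\xi)+\xi .
\end{equation}

By averaging, there is a fixed pair $(s,R)$ for which \eqref{eq:good} has probability at least $1-\zeta$ over the sample and the algorithm's coins. For this pair $Y\le y+\xi$, so $q\in\cC_k$. The two claims follow from \eqref{eq:pq}, \eqref{eq:hp} and \eqref{eq:good}, since $\xi$ is small and $M$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $r>1$, take $y=1-\sigma$. Since $r=1/(1-\sigma^2)$,
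\[
\frac{1-ry^2}{1-y}=\frac1\sigma\Bigl(1-\frac{1-\sigma}{1+\sigma}\Bigr)=\frac2{1+\sigma}=c(r)-1 .
\]
If $r=1$, the same ratio equals $1+y$, which tends to $c(1)-1$ as $y\to1$. In either case we can fix $y$, and then a small $\beta$, such that
\[
(1-y)+(1-4\beta)(1-ry^2)>(c(r)-\gamma)(1-y).
\]
Now apply Proposition~\ref{prop:lower}, taking $\zeta\le\delta$ and $\eps$ small compared with $\beta$ times the gap in this inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
Apply Proposition~\ref{prop:lower} with $r=\lfloor1/(23\sqrt\eps)\rfloor$, $y=1/(2r)$ and $\beta=1/(32r)$. With probability at least $1-\zeta$,
\[
\dtv(h,p)-2\,\opt_k(p)\ge\frac1{64r}\Bigl[\Bigl(1-\frac1{8r}\Bigr)\Bigl(1-\frac1{4r}\Bigr)-\Bigl(1-\frac1{2r}\Bigr)\Bigr]-3\zeta\ge\frac1{512r^2}-3\zeta .
\]
Since $1/r^2\ge529\eps$, the right side exceeds $\eps$ for sufficiently small $\zeta<1/100$.
\end{proof}

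\end{document}
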